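# Breakdown of the matching between microscopic and macroscopic linear statistics for the Coulomb gas in $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Coulomb charges in dimension $d\ge3$, at a fixed inverse temperature $\beta$, in a trap $NU$. The potential $U$ is smooth and rotationally invariant, and $\Delta U$ lies between two positive constants. For $d=\beta=2$, Le Doussal and Schehr found that the cumulants of $\sum_i\phi((|x_i|-\hat r)\sqrt N/\xi)$ are given at large $\xi$ by the formulae for smooth test functions. They conjectured the same for all $\beta$ and $d$. We prove that the conjecture is false for every $d\ge3$ and every $\beta$. With overwhelming probability, a layer of width of order $N^{-1/d}$ just inside the boundary of the droplet is empty. For compactly supported $\phi$, all cumulants at the edge therefore tend to zero instead of growing as $\sqrt N$. In the bulk, for $d=3$, the variance averaged over $\hat r$ exceeds the prediction by at least a fixed factor at all large $\xi$. No crystalline order is assumed. For non-radial test functions we show that the matching also fails at arbitrarily large multiples of the interparticle distance, and that the macroscopic variance formula requires at least $d/2$ derivatives. The case $d=2$, $\beta\ne2$ remains open, as does that of centered shells wider than the interparticle distance.

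## 1. Introduction

A trapped Coulomb gas of $N$ particles condenses at large $N$ into a droplet, which is a ball when the trap is rotationally invariant. Its fluctuations are probed by the linear statistics ${\cal L}_N=\sum_if(x_i)$. In two dimensions and for smooth $f$, these are asymptotically Gaussian, with a variance given by a Dirichlet energy [4, 5, 6]. The same formula is expected in higher dimensions [7, 3], where a conditional central limit theorem [8] and upper bounds [8, 9] are available. An electrostatic argument also predicts the higher cumulants, for any $\beta$ and $d$. They are of order $N^{2-q}$ and are determined by the boundary of the droplet [2, 3].

How rapidly can $f$ vary before these macroscopic formulae fail? Le Doussal and Schehr [1] answered this for $d=\beta=2$ and radial $f$ varying on a scale $\xi/\sqrt N$. They computed the cumulants at large $N$, and recovered the macroscopic formulae as $\xi\to\infty$, both in the bulk and at the edge. In Remark 7 of [1] they conjectured that this matching holds at any temperature and in any dimension.

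We show here that it cannot be extended above two dimensions. The reason is that, in the normalization of [1, 2, 3], the coupling between neighboring particles is $\Gamma=\beta N^{1-2/d}$. For $d\ge3$ a fixed $\beta$ is thus a low temperature regime, as noted in [8]. One expects the gas to form a crystal, but crystallization is an open problem. Our task is to prove that the matching fails whatever the arrangement of the particles may be.

The closest earlier results concern the edge. At low temperature the particles are known to go at most a distance $O(N^{-1/d})$ *outside* the droplet, by work of Ameur and Romero for $d=2$ [11] and of Thoma for all $d$ [12]. Cardoso, Stéphan and Abanov [13] argued from simulations and from an ideal crystal that the planar gas is in fact squeezed *inside* the droplet. Thoma lists this effect among the open problems in [12], and we prove it for radial traps when $\Gamma\ge C\log N$. In the bulk, the relevant lower bound is Mermin's [15], which only reaches the macroscopic value of the variance. Larger lower bounds were obtained for the hierarchical version of the gas [10].

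## 2. Model, observables and main results

### 2.1. Model

The positions $x_1,\dots,x_N\in\mathbb R^d$ have a joint density proportional to $e^{-\beta{\cal E}}$, where

$$
{\cal E}=\sum_{i<j}g(x_i-x_j)+N\sum_iU(x_i),\qquad g(x)=\frac{|x|^{2-d}}{d-2},\tag{1}
$$

and $g(x)=-\log|x|$ for $d=2$. Thus $-\Delta g=\Omega_d\delta_0$, with $\Omega_d$ the area of the unit sphere. Averages are written $\langle\cdots\rangle$, and cumulants $\langle{\cal L}_N^q\rangle_c$. We identify radial functions with functions of $r=|x|$.

We assume throughout that $U\in C^\infty(\mathbb R^d)$ is radial and that

$$
0<m_-\le\Delta U\le m_+<\infty\quad\text{on }\mathbb R^d.\tag{2}
$$

The harmonic trap is an example. The eigenvalues of $D^2U$ are $U'/r\in[m_-/d,m_+/d]$ and $\Delta U-(d-1)U'/r$, so $D^2U$ is bounded. The mean density converges weakly to $\rho_{\rm eq}=\Omega_d^{-1}\Delta U\,\mathbb I_{|x|<R}$, where $R^{d-1}U'(R)=1$ [14].

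### 2.2. Linear statistics

Let $\phi$ be a nonzero smooth profile with compact support in $(-1,1)$. The statistic of a centered shell of width $\ell$ is

$$
{\cal L}_N=\sum_i\phi\Big(\frac{|x_i|-\hat r}{\ell}\Big),\qquad 0<\hat r\le R.\tag{3}
$$

Inserting (3) in the formulae of [2] gives the following leading predictions for the first two cumulants:

$$
\kappa_1=N\ell\,\hat r^{d-1}\Delta U(\hat r)\int\phi,\qquad \kappa_2=\frac{\hat r^{d-1}}{\beta\ell}\int\phi'^2.\tag{4}
$$

At the edge $\hat r=R$, the integrals are restricted to the negative axis, and

$$
\kappa_3=\frac{R^{d-1}\phi'(0)^3}{\beta^2N\ell^3\,\Delta U(R)}.\tag{5}
$$

For $\ell=\xi/\sqrt N$ all three are of order $\sqrt N$, in every dimension. The conjecture of [1] asserts in particular that, whenever $\kappa_q\ne0$,

$$
\lim_{\xi\to\infty}\limsup_{N\to\infty}\Big|\frac{\langle{\cal L}_N^q\rangle_c}{\kappa_q}-1\Big|=0,\qquad\ell=\xi/\sqrt N.\tag{6}
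$$

For a general $f$ supported inside the droplet, the predicted variance is [7, 3]

$$
\kappa_2[f]=\frac1{\beta\Omega_d}\int|\nabla f|^2.\tag{7}
$$

### 2.3. Main results

**Result 1 (empty layer at the edge).** *Let $d\ge2$. There are $c,C,N_0>0$, depending only on $d$ and $U$, with the following property. If $N\ge N_0$ and $\Gamma=\beta N^{1-2/d}\ge C\log N$, then with probability at least $1-e^{-c\Gamma}$,*

$$
R-CN^{-1/d}\le\max_i|x_i|\le R-cN^{-1/d}.\tag{8}
$$

*For $N\ge N_0$, every minimizer of ${\cal E}$ also satisfies (8).*

Take $d\ge3$, a fixed $\beta$, $\hat r=R$ and $\ell=o(N^{-1/d})$. On the event (8) we have ${\cal L}_N=0$ for large $N$. Since $|{\cal L}_N|\le N\|\phi\|_\infty$ always,

$$
\langle{\cal L}_N^q\rangle_c=O\big(N^qe^{-c\beta N^{1-2/d}}\big)\qquad\text{for every }q\ge1.\tag{9}
$$

**Hence (6) is false for every $d\ge3$, every $\beta>0$ and every potential satisfying our assumptions.**

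In three dimensions the failure extends to the bulk.

**Result 2 (excess variance).** *Let $d=3$. There are $\gamma,\lambda_0>0$, depending only on $m_\pm$, with the following property. Fix $\beta$, $\phi$ and a compact interval $I\subset(0,R)$ of positive length. Then, uniformly for $N^{-1/2}\le\ell\le\lambda_0N^{-1/3}$,*

$$
\frac{\int_I{\rm Var}\,{\cal L}_N\,d\hat r}{\int_I\kappa_2\,d\hat r}\ \ge\ 1+\gamma-\frac{C}{\beta N\ell^2}-o(1)\qquad(N\to\infty),\tag{10}
$$

*where $C$ depends on $U,\phi,I$. Moreover, on a set of $\hat r\in I$ of positive measure, (6) fails either for the variance with profile $\phi$ or for the mean with profile $\phi'^2$.*

The length $N^{-1/2}$ is the Debye length in every dimension, but it is the interparticle distance only for $d=2$. One may therefore try to repair the conjecture by taking $\ell=\lambda N^{-1/d}$ with $\lambda$ large. For non-radial test functions this fails by a power of $N$.

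**Result 3 (beyond the interparticle distance).** *Let $d\ge3$ and fix $\beta$.*

*(i) Let $\chi\not\equiv0$ be smooth and radial, with values in $[0,1]$ and compact support in $\{0<|x|<R\}$. For a unit vector $e$, consider the flat layers $f_t(x)=\chi(x)\exp(-(x\cdot e-t)^2/2\ell^2)$. There are $c,C>0$ such that, for large $N$ and all $\ell\le1$,*

$$
\frac{\int_{\mathbb R}{\rm Var}\,{\cal L}_N[f_t]\,dt}{\int_{\mathbb R}\kappa_2[f_t]\,dt}\ \ge\ c\,\beta N\ell^2\exp\big(-CN^{2/d}\ell^2\big).\tag{11}
$$

*(ii) Fix $0<|a|<R$ and $\lambda>0$. Let $f(x)=\exp(-|x-a|^2/2\ell^2)$ with $\ell=\lambda N^{-1/d}$. Then $\liminf_N{\rm Var}\,{\cal L}_N[f]>0$, although $\kappa_2[f]=O(N^{2/d-1})$.*

*(iii) If $0<\alpha<d/2$ and $\theta<1-2\alpha/d$, there is an $N$-independent function $f$ of Hölder class $C^\alpha$, supported inside the droplet, with $\limsup_NN^{-\theta}\,{\rm Var}\,{\cal L}_N[f]=\infty$.*

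The ratio (11) diverges throughout the window $N^{-1/2}\ll\ell\le c'N^{-1/d}\sqrt{\log N}$, for a small $c'>0$. By (iii), the variance can be unbounded for a $C^1$ function. For the Ginibre ensemble, $C^1$ regularity suffices for (7) [4].

### 2.4. Outline

Section 3 describes the typical configurations and proves Result 1. Section 4 proves Result 2, using a sum rule and a property of dipole layers. Section 5 proves Result 3. The two lemmas used along the way are proved in Appendices A and B. The letters $c,C$ denote positive constants which may change from line to line.

## 3. The empty layer at the edge

### 3.1. Stable configurations

We use the microscopic coordinates $y_i=N^{1/d}x_i$. The weight becomes $e^{-\Gamma H}$, with

$$
H=\sum_{i<j}g(y_i-y_j)+\sum_iV(y_i),\qquad V(y)=N^{2/d}U(N^{-1/d}y).
$$

The droplet is $D=B(0,L)$, with $L=N^{1/d}R$. The measure $\nu=\Omega_d^{-1}\Delta V\,\mathbb I_D$ has mass $N$. The function $V+g*\nu$ is radial and harmonic in $D$, so it equals a constant $c_N$ there. Put $\zeta=V+g*\nu-c_N$. For $r>L$ one has $\zeta'(r)=r^{1-d}\int_L^rt^{d-1}\Delta V(t)\,dt$, which gives

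$$
\zeta(y)\ge\frac{m_-}{2d}(|y|-L)_+^2.\tag{12}
$$

Define the potential felt by particle $i$, and the largest energy that can be gained by moving one particle:

$$
W_i(y)=V(y)+\sum_{j\ne i}g(y-y_j),\qquad\varepsilon=\max_i\big(W_i(y_i)-\min W_i\big).
$$

We call a configuration *stable* if $\varepsilon\le1$. Minimizers have $\varepsilon=0$. Let ${\sf H}$ be the Hessian of $H$. Its $d\times d$ blocks are symmetric and satisfy

$$
{\sf H}_{ii}=D^2W_i(y_i),\qquad{\sf H}_{ij}=-D^2g(y_i-y_j)\ \ (i\ne j),\qquad{\rm Tr}\,{\sf H}_{ij}=\delta_{ij}\Delta V(y_i).\tag{13}
$$

**Lemma 1.** *Let $d\ge2$ and let $N$ be large. The following hold, with constants depending only on $d$ and $m_\pm$.*

*(a) $W_i-\min W_i=\zeta+u_i$, where $u_i\ge0$ and $\Delta u_i=\Delta V\,\mathbb I_D-\Omega_d\sum_{j\ne i}\delta_{y_j}$.*

*(b) ${\rm Prob}(\varepsilon>t)\le CN^2\Gamma^{d/2}e^{-(\Gamma-1)t}$ for $\Gamma\ge1$ and $t\ge0$.*

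*(c) $g(y_i-y_j)\le\varepsilon+C$ for $i\ne j$. In particular, stable configurations are $s$-separated for some $s\in(0,1)$.*

*(d) In a stable configuration, $u_i\le C$ on $B(y_i,s/2)$, and the operator norm of ${\sf H}$ is at most $C$.*

*(e) In a stable configuration, every point of $\overline D$ is within a fixed distance $\Lambda$ of a particle.*

Below, a sequence of $s$-separated sets is said to converge if the counting measures converge vaguely. Every such sequence has a convergent subsequence.

### 3.2. Proof of Result 1

We claim that there is $c\in(0,1)$ such that, for large $N$, the condition $\varepsilon\le c$ implies $\max|y_i|\le L-c$. Together with Lemma 1(b) and (e), this proves Result 1.

Suppose not. Then there are configurations with $N\to\infty$, $\varepsilon\to0$ and $|y_1|\ge L-o(1)$. By Lemma 1(a) and (12), all particles satisfy $|y_j|\le L+o(1)$, and $u_1(y_1)\to0$.

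Place the origin at $y_1$, and let $z$ be the coordinate along the outward radius. The droplet converges to $\{z<0\}$, and $\Delta V$ converges locally uniformly to $m=\Delta U(R)$. Along a subsequence the other particles converge to a separated set $X\subset\{z\le0\}$. By (c), $0\notin X$. By (e), $X$ is not empty.

The functions $m_+|y|^2/2d-u_1(y)$ are subharmonic, locally uniformly bounded above, and at least $-1$ at the origin. Such a sequence has a subsequence converging in $L^1_{\rm loc}$ [21, Theorem 4.1.9]. Near the origin, $u_1$ and $\Delta u_1$ are uniformly bounded by (d) and (a), so the convergence there is in $C^1$. The limit $u$ of $u_1$ satisfies

$$
u\ge0,\qquad u(0)=0,\qquad\Delta u=m\,\mathbb I_{z<0}-\Omega_d\sum_{p\in X}\delta_p.\tag{14}
$$

The origin is a minimum, so $\nabla u(0)=0$. In $\{z>0\}$ the function $u$ is nonnegative and harmonic. Hopf's boundary lemma then forces $u=0$ in that half-space.

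It follows that $u-\frac m2\min(z,0)^2$ is harmonic in the connected set $\mathbb R^d\setminus X$ and vanishes on an open subset. It therefore vanishes identically. But by (14) its Laplacian is $-\Omega_d\sum_{p\in X}\delta_p\ne0$, a contradiction. ∎

## 4. Excess variance in the bulk for $d=3$

In this section $\beta$ is fixed, $\Gamma=\beta N^{1/3}$, and we normalize $\int\phi'^2=1$. Let $\delta=\min_{i\ne j}|y_i-y_j|$. By Lemma 1(c), $1/\delta\le\varepsilon+C$. Consider any quantity bounded by a polynomial in $N$ and $1/\delta$. By Lemma 1(b), the unstable configurations contribute less than any inverse power of $N$ to its average.

### 4.1. A variational bound

For a vector field $u$ on $\mathbb R^{3N}$, set $T_u=\Gamma u\cdot\nabla H-{\rm div}\,u$. The fields used below are smooth away from collisions. They and their derivatives grow at most as powers of $1/\delta$. The Boltzmann weight is $O(e^{-\Gamma/\delta})$ and has Gaussian decay at infinity, so we may integrate by parts:

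$$
\langle FT_u\rangle=\langle u\cdot\nabla F\rangle,\qquad\langle T_u^2\rangle=\big\langle\Gamma\,u\cdot{\sf H}u+{\rm Tr}\,(Du)^2\big\rangle.
$$

The second identity follows from the first with $F=T_u$, together with $\langle T_{(u\cdot\nabla)u}\rangle=0$.

Write $\|\cdot\|$ for the Hilbert–Schmidt norm. The positivity of $\langle T_u^2\rangle$ and of $\langle(F-\langle F\rangle-T_u)^2\rangle$ gives

$$
\Gamma\langle u\cdot{\sf H}u\rangle\ge-\langle\|Du\|^2\rangle,\tag{15}
$$

$$
{\rm Var}\,F\ge\big\langle2u\cdot\nabla F-\Gamma\,u\cdot{\sf H}u-\|Du\|^2\big\rangle.\tag{16}
$$

Take $F={\cal L}_N$, and put $\lambda=N^{1/3}\ell\le1$, $t=N^{1/3}\hat r$ and $m=\Delta U(\hat r)$. The gradient $v=\nabla{\cal L}_N$ has components

$$
v_i=\psi_i\omega_i,\qquad\psi_i=\frac1\lambda\phi'\Big(\frac{|y_i|-t}\lambda\Big),\qquad\omega_i=\frac{y_i}{|y_i|}.
$$

The choice $u=v/(\Gamma m)$ leads to a bound of Mermin's type. We add a correction:

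$$
u=\frac{v+\tau w}{\Gamma m},\qquad w=(m-{\sf H})v.
$$

Here $1/\tau\ge1$ is the bound on ${\sf H}$ in Lemma 1(d). Expanding (16), we find

$$
\Gamma m^2\,{\rm Var}\,{\cal L}_N\ge\big\langle m|v|^2+v\cdot w+2\tau|w|^2-\tau^2w\cdot{\sf H}w-\Gamma^{-1}\|Dv+\tau Dw\|^2\big\rangle.\tag{17}
$$

On stable configurations the third and fourth terms sum to at least $\tau|w|^2$.

Let ${\cal N}$ be the number of particles with $||y_i|-t|\le\lambda$. Then $|v|^2\le C{\cal N}\lambda^{-2}$ and $\|Dv\|^2\le C{\cal N}\lambda^{-4}$.

To bound $Dw$, write $Dw=(m-{\sf H})Dv-D^3H[v]$. The off-diagonal blocks of $D^3H[v]$ are $-D^3g(y_i-y_j)[v_i-v_j]$. Its diagonal blocks are

$$
D^3V(y_i)[v_i]+\sum_{j\ne i}D^3g(y_i-y_j)[v_i-v_j].
$$

In a stable configuration, $\sum_{j\ne i}|y_i-y_j|^{-4}\le C$ for each $i$. Also, $D^3V$ is uniformly bounded on the shell. Cauchy–Schwarz then gives $\|D^3H[v]\|\le C|v|$, and so $\|Dw\|^2\le C{\cal N}\lambda^{-4}$.

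### 4.2. The sum rule

To control $v\cdot w$, introduce the three fields $v_i^a=\psi_i\,e_a\times\omega_i$, which rotate the shell relative to the rest of the gas. For any symmetric $3\times3$ matrix $M$,

$$
\omega\cdot M\omega'+\sum_{a=1}^3(e_a\times\omega)\cdot M(e_a\times\omega')=(\omega\cdot\omega')\,{\rm Tr}\,M.
$$

Applying this to each block in (13) gives a spherical version of the Kohn sum rule for Coulomb crystals [16], valid for every configuration:

$$
v\cdot{\sf H}v+\sum_av^a\cdot{\sf H}v^a=\sum_i\psi_i^2\,\Delta V(y_i).\tag{18}
$$

On the shell, $|\Delta V-m|\le C\ell$. Moreover $\|Dv^a\|^2\le C{\cal N}\lambda^{-4}$. Using (15) for each $v^a$, and $\Gamma\lambda^2=\beta N\ell^2$, we obtain

$$
\langle v\cdot w\rangle\ge-C\eta\,\lambda^{-2}\langle{\cal N}\rangle,\qquad\eta=\ell+\frac1{\beta N\ell^2}.
$$

Now divide (17) by $\Gamma m^2\kappa_2=m^2\hat r^2N\ell/\lambda^2$. Uniformly in $\hat r\in I$ and in $\ell$,

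$$
\frac{{\rm Var}\,{\cal L}_N}{\kappa_2}\ge A+\tau B-C\eta J-o(1),\tag{19}
$$

where

$$
A=\frac{\lambda^2\langle|v|^2\rangle}{m\hat r^2N\ell},\qquad B=\frac{\lambda^2\langle|w|^2\,\mathbb I_{\varepsilon\le1}\rangle}{m^2\hat r^2N\ell},\qquad J=\frac{\langle{\cal N}\rangle}{N\ell}.
$$

Note that $A$ is exactly the ratio $\langle{\cal L}_N\rangle/\kappa_1$ for the profile $\phi'^2$. We have

$$
0\le B\le CA,\qquad\int_IJ\,d\hat r\le2,\qquad\int_I\hat r^2A\,d\hat r\to\int_I\hat r^2\,d\hat r.\tag{20}
$$

The first relation follows from Lemma 1(d), and the second from Fubini's theorem. For the third, the left side is the integral of the mean density against

$$
x\mapsto\int_I\frac{\phi'((|x|-\hat r)/\ell)^2}{\ell\,\Delta U(\hat r)}\,d\hat r.
$$

This function is uniformly bounded. Away from $|x|\in\partial I$ it converges locally uniformly to $\mathbb I_{|x|\in I}/\Delta U$. Weak convergence to $\rho_{\rm eq}$ gives the limit.

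### 4.3. The field of a dipole layer

It remains to bound $B$ from below. For a particle $j$ outside the shell,

$$
w_j=\sum_{l\ne j}D^2g(y_j-y_l)\,v_l.\tag{21}
$$

This is the field of radial dipoles placed on the particles of the shell. A uniform continuous dipole layer would produce no field at all. The next lemma shows that discrete layers cannot all imitate it.

**Lemma 2.** *Given $s$ and $\Lambda$, there is an integer $n\ge2$ with the following property. Let $X\subset\mathbb R^3$ be finite and $s$-separated. Let $|p|\ge2n$, and assume that every point of $B(p,n)$ is within $\Lambda$ of $X$. Let $Q:\mathbb R\to[-1,1]$ vanish outside $[-1/n,1/n]$, with $Q(0)=1$. Then there are $y,y'\in X\cap B(p,n)$ such that $||y|-|y'||>1/n$ and*

$$
\Big|\sum_{x\in X\setminus\{y'\}}Q(|x|-|y|)\,D^2g(y'-x)\frac x{|x|}\Big|\ge\frac1n.\tag{22}
$$

Set $\lambda_0=1/(2n)$ and $Q(a)=\int\phi'(b)\phi'(b+a/\lambda)\,db$. For $\lambda\le\lambda_0$ this $Q$ is admissible. Take a stable configuration and a ball $B(p,n+1)$ contained in $\{|y|\in N^{1/3}I\}$. By Lemma 1(c) and (e), Lemma 2 applies for large $N$. It provides two particles $y=y_i$ and $y'=y_j$.

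Regard $v$ and $w$ as functions of $t$. For every $l$,

$$
\int\phi'\Big(\frac{|y_i|-t}\lambda\Big)v_l\,dt=Q(|y_l|-|y_i|)\,\omega_l.
$$

When $|t-|y_i||\le\lambda$, particle $j$ is outside the shell, so (21) holds. The sum in (22) therefore equals $\int\phi'((|y_i|-t)/\lambda)\,w_j\,dt$. By Cauchy–Schwarz,

$$
\lambda\int_{N^{1/3}I}|w_j|^2\,dt\ge n^{-2}.
$$

For large $N$ there are at least $cn^{-3}N\int_I\hat r^2d\hat r$ disjoint balls of this kind, with $c$ an absolute constant. They give distinct indices $j$. Since ${\rm Prob}(\varepsilon\le1)\to1$,

$$
\int_I\hat r^2B\,d\hat r\ge\frac{\lambda}{m_+^2N}\Big\langle\mathbb I_{\varepsilon\le1}\int_{N^{1/3}I}|w|^2dt\Big\rangle\ge\frac{c}{2m_+^2n^5}\int_I\hat r^2\,d\hat r.\tag{23}
$$

Multiply (19) by $\hat r^2$ and integrate over $I$. With (20) and (23), this proves (10), with $\gamma=\tau c/(2m_+^2n^5)$.

For the last assertion of Result 2, suppose that both matchings hold for almost every $\hat r\in I$. By Fatou's lemma and dominated convergence, there is a sequence with $\xi,N\to\infty$ and $\ell=\xi/\sqrt N\le\lambda_0N^{-1/3}$, along which $A$ and ${\rm Var}\,{\cal L}_N/\kappa_2$ tend to $1$ in measure. Along it $\eta J\to0$ in $L^1(I)$, so (19) gives $B\to0$ in measure. By (20) and Scheffé's lemma, $A\to1$ in $L^1(I)$. Since $B\le CA$, it follows that $B\to0$ in $L^1(I)$. This contradicts (23). ∎

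**Remark 1.** By (18), the radial stiffness of a shell is reduced by its resistance to rotation. The excess variance can thus be read as a signature of shear rigidity at short distances. The constant $\gamma$ comes from a compactness argument and is not explicit.

## 5. Test functions without rotational symmetry

The law of the gas is invariant under rotations, so even a frozen configuration has a random orientation. We exploit this with the Fourier method from the theory of irregularities of distribution [17]. The exponent in Result 3(iii) is the one in Bakhvalov's lower bound for randomized quadrature [18].

### 5.1. A lower bound on the structure factor

Let $\chi_i=\chi(x_i)$ and $\mu=\sum_i\chi_i\delta_{y_i}$. Define the radial function $S(k)=\langle|\hat\mu(k)-\langle\hat\mu(k)\rangle|^2\rangle$. We claim that there are $c>0$ and $K_0\ge1$ such that, for large $N$,

$$
\int_K^{2K}S(k)\,dk\ge cKN\qquad\text{for all }K\ge K_0.\tag{24}
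$$

Choose a nonzero radial Schwartz function $b$ such that $0\le\hat b\le1$ and $\hat b$ is supported in $1\le|k|\le2$. Put $b_K(y)=K^db(Ky)$. Let $\bar\mu$ be the average of $\mu$ over rotations. Then $b_K*\bar\mu$ is the orthogonal projection of $b_K*\mu$ on the radial functions. Since $\langle\mu\rangle$ is radial,

$$
\|b_K*(\mu-\langle\mu\rangle)\|_2^2\ge\|b_K*\mu\|_2^2-\|b_K*\bar\mu\|_2^2.\tag{25}
$$

Consider a stable configuration. By Lemma 1(e), $\sum\chi_i^2\ge cN$. Separation and the decay of $b*b$ give, for large $K$,

$$
\|b_K*\mu\|_2^2=K^d\sum_{i,j}\chi_i\chi_j\,(b*b)(K(y_i-y_j))\ge K^d\big(\|b\|_2^2-CK^{-d-1}\big)\sum_i\chi_i^2\ge cK^dN.
$$

A ball of radius $1/K$ receives $\bar\mu$-mass from at most $CL^{d-1}$ particles. Each contributes at most $C(KL)^{1-d}$, because $\chi$ vanishes near the origin. The ball thus has mass at most $CK^{1-d}$, and so $\|b_K*\bar\mu\|_\infty\le CK$. Since $\|b_K*\bar\mu\|_1\le CN$, the last term of (25) is at most $CKN$.

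For $K\ge K_0$, the left side of (25) is therefore at least $cK^dN$ on stable configurations. Averaging and using Plancherel's formula gives (24).

### 5.2. Proof of Result 3

**(i)** Put $\lambda=N^{1/d}\ell$. Plancherel's formula in $t$ gives

$$
\int_{\mathbb R}{\rm Var}\,{\cal L}_N[f_t]\,dt=N^{-1/d}\lambda^2\int_{\mathbb R}e^{-\lambda^2k^2}S(|k|)\,dk.
$$

Apply (24) with $K=\max(K_0,1/\lambda)$. The right side is at least $cN\ell\,e^{-4K_0^2\lambda^2}$. On the other hand, $\int\kappa_2[f_t]\,dt\le C/(\beta\ell)$. This proves (11).

**(ii)** Let $G(p)=\sum_ie^{-|y_i-p|^2/2\lambda^2}$, and let $\Sigma$ be the centered sphere of radius $N^{1/d}|a|$. For each $p\in\Sigma$, the variable $G(p)$ has the law of ${\cal L}_N[f]$.

Suppose that the variance tends to zero along a subsequence. Then there are stable configurations for which the average of $(G-\langle{\cal L}_N\rangle)^2$ over $\Sigma$ tends to zero. By Fubini's theorem, there are caps of $\Sigma$ of slowly diverging radius on which its integral tends to zero.

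The functions $G$ are uniformly bounded and Lipschitz. Recenter at these caps and pass to a limit. We obtain a nonempty separated set $X\subset\mathbb R^{d-1}\times\mathbb R$ whose function $G$ is constant on $\mathbb R^{d-1}\times\{0\}$. This restriction is the convolution of a Gaussian with the nonzero, purely atomic, tempered measure

$$
\sum_{(x,z)\in X}e^{-z^2/2\lambda^2}\,\delta_x.
$$

Convolution with a Gaussian is injective on tempered distributions. The measure would therefore be a multiple of Lebesgue measure, a contradiction.

**(iii)** By (24), $S(k)\ge cN$ for some $k\in[K_0,2K_0]$. Hence the real or the imaginary part of $\chi(x)\exp(-ikN^{1/d}x\cdot e)$ gives a variance at least $cN/2$. Its $C^\alpha$ norm is $O(N^{\alpha/d})$.

Consider the Banach space of $C^\alpha$ functions supported in ${\rm supp}\,\chi$. On it, the continuous seminorms $(N^{-\theta}\,{\rm Var}\,{\cal L}_N[f])^{1/2}$ have norms tending to infinity. The uniform boundedness principle provides the required $f$. ∎

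## 6. Conclusion

The matching found in [1] for $d=\beta=2$ does not extend to $d\ge3$ at any fixed $\beta$. At the edge, the boundary layer of width $N^{-1/2}$, which should produce the higher cumulants, is empty with overwhelming probability. In the bulk for $d=3$, the averaged variance of thin shells exceeds the electrostatic value on a whole range of widths between the Debye length and the interparticle distance. For flat layers with a Gaussian profile, the discrepancy persists up to widths of order $N^{-1/d}\sqrt{\log N}$.

These results leave three cases undecided. The first is the conjecture for $d=2$ and fixed $\beta\ne2$. The second is that of centered shells of width $\lambda N^{-1/d}$ with $\lambda$ large, which do not see the random orientation of the gas. The third is $d\ge3$ with $\Gamma$ held fixed instead of $\beta$. In that regime the two microscopic lengths are comparable again, and it seems the natural setting for a corrected conjecture. Our results also do not contradict the formulae of [2, 3] for a fixed $C^\infty$ test function.

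## Appendix A. Proof of Lemma 1

**(a)** Let $h_i=g*(\sum_{j\ne i}\delta_{y_j}-\nu)$, so that $W_i=\zeta+h_i+c_N$. The function $h_i$ is lower semicontinuous, and superharmonic outside $\overline D$. It is generated by a total charge $-1$. At infinity it therefore tends to $+\infty$ if $d=2$, and to $0$ from below if $d\ge3$.

Thus $h_i$ attains its minimum. By the minimum principle it does so in $\overline D$, where $\zeta=0$. Hence $\min W_i=c_N+\min h_i$, and we take $u_i=h_i-\min h_i$.

**(b)** Given the other particles, $y_i$ has a density proportional to $e^{-\Gamma(W_i-\min W_i)}$. Since $\Delta W_i\le m_+$, the mean of $W_i-\min W_i$ over the ball of radius $\Gamma^{-1/2}$ around a minimum point is at most $C/\Gamma$. By Jensen's inequality, the normalization is at least $c\Gamma^{-d/2}$.

By (a) and (12), the integral over $\{W_i-\min W_i>t\}$ is at most

$$
e^{-(\Gamma-1)t}\int e^{-\zeta}\le CNe^{-(\Gamma-1)t}.
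$$

A union bound over $i$ proves (b).

**(c)** This is Lieb's separation argument, see [19]. We may assume $|y_i-y_j|<1$. The Laplacian of $W_i-g(\cdot-y_j)$ is at most $m_+$. Averaging over the unit sphere around $y_i$ and using Newton's theorem,

$$
\min W_i\le W_i(y_i)-g(y_i-y_j)+\frac{m_+}{2d}+g(1).
$$

**(d)** Let $P$ be $V$ minus its affine Taylor polynomial at $y_i$. On $B(y_i,s)$, both $P$ and $D^2P$ are uniformly bounded. For a suitable $C$, the function $W_i-\min W_i-P+C$ is nonnegative and harmonic on this ball, and it is bounded at the center. Harnack's inequality and the derivative estimates give $u_i\le W_i-\min W_i\le C$ on $B(y_i,s/2)$, and $\|{\sf H}_{ii}\|\le C$.

For the off-diagonal part, let $\sigma$ be the uniform probability density on $B(0,s/3)$. Given vectors $a_i$, put $P_i=a_i\,\sigma(\cdot-y_i)$. These functions have disjoint supports. Let $T$ be convolution with the distribution $-D^2g$. Its Fourier multiplier is $\Omega_d\,k\otimes k/|k|^2$, so $0\le T\le\Omega_d$. By the mean value property,

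$$
\sum_{i\ne j}a_i\cdot{\sf H}_{ij}a_j=\Big(\sum_iP_i,\,T\sum_iP_i\Big)_{L^2}-\sum_i(P_i,TP_i)_{L^2}.
$$

The absolute value of the right side is at most $\Omega_d\|\sigma\|_2^2\sum_i|a_i|^2$.

**(e)** Suppose that $\rho\ge4$, that $B(p,\rho)\subset D$, and that $B(p,\rho+1)$ contains no particle. Let $h=g*(\sum_j\delta_{y_j}-\nu)$. Let $M=h(p')$ be the maximum of $h$ on $\partial B(p,1)$. By subharmonicity, $M\ge h(p)$.

Let $O$ be the complement of the disjoint closed balls $\overline B(p,1)$ and $\overline B(y_i,s/3)$. The function $\tilde h=h+g(\cdot-p)$ is subharmonic in $O$ and is generated by a total charge $+1$. As in (a), its maximum over $\overline O$ is attained on $\partial O$.

On $\partial B(y_i,s/3)$, part (d) gives

$$
h\le\min h_i+C\le h_i(p)+C=h(p)-g(p-y_i)+C.
$$

Hence $\tilde h\le M+C$ on these spheres. The same bound holds on $\partial B(p,1)$, and therefore throughout $O$.

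The sphere $\partial B(p',\rho-1)$ lies in $O$, and $\Delta h\ge m_-$ inside it. The mean of $\tilde h$ on this sphere is thus at least $M+m_-(\rho-1)^2/2d+g(\rho-1)$. This forces $\rho<\rho_0$ for a constant $\rho_0$. Once $L\ge\rho_0$, each point of $\overline D$ is within $\rho_0$ of the center of a ball of radius $\rho_0$ contained in $D$. So (e) holds with $\Lambda=2\rho_0+1$. ∎

## Appendix B. Dipole layers and proof of Lemma 2

We write points of $\mathbb R^3$ as $(x,z)\in\mathbb R^2\times\mathbb R$. A *Delone set* is an $s$-separated set $X$ which meets every closed ball of radius $\Lambda$.

A *layer through $y\in X$* is a function $q:X\to[-1,1]$ with $q(y)=1$, supported in the horizontal plane through $y$. Its potential is

$$
\Psi=-\sum_{p\in X}q(p)\,\partial_zg(\cdot-p).
$$

The layer is *invisible* if $\nabla\Psi$ vanishes at every point of $X$ outside that plane.

We will use the following tail bound. A plane, or a spherical shell of thickness at most $1$, contains at most $Cr^2$ points of an $s$-separated set within distance $r\ge1$ of any given point. Since $|D^2g(y)|\le C|y|^{-3}$, the points at distance greater than $r$ contribute $O(1/r)$ to $\nabla\Psi$ and to the sum in (22). These sums therefore converge whenever the sets and the weights converge locally.

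**Proposition.** *In every Delone set in $\mathbb R^3$, there is a point through which no layer is invisible.*

*Proof.* Suppose that each point of $X$ has an invisible layer. By the tail bound and a diagonal extraction of the weights, every limit of translates of $X$ has the same property.

**Step 1: the field on the axis.** Take any layer through a point of a Delone set, and place that point at the origin. Then

$$
F(z):=\partial_z\Psi(0,z)=\sum_aq(a,0)\,\frac{|a|^2-2z^2}{(|a|^2+z^2)^{5/2}}.
$$

This function is holomorphic for ${\rm Re}\,z>0$. It is nonzero, since $F(z)=-2z^{-3}+O(1)$ as $z\to0$.

For ${\rm Re}\,z\ge1$ we have $||a|^2+z^2|=|z+i|a||\,|z-i|a||\ge1$. There are $O(|z|^2)$ terms with $|a|\le2|z|$, each of size $O(|z|^2)$. The other terms sum to $O(1)$. So $F(z)/z^4$ is bounded in this half-plane.

A nonzero bounded holomorphic function in a half-plane satisfies the Blaschke condition. By Phragmén–Lindelöf, it also cannot decay faster than every exponential along the real axis [22]. Thus

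$$
\sum_{z\ge2,\ F(z)=0}\frac1z<\infty,\qquad\limsup_{z\to+\infty}\frac{\log|F(z)|}z>-\infty.\tag{26}
$$

**Step 2: the far field.** Fix an invisible layer of $X$, through the origin. The function $M(z)=\sup_x|\nabla\Psi(x,z)|$ is bounded and continuous for $z\ge1$. By (26),

$$
\kappa=-\limsup_{z\to\infty}\frac{\log M(z)}z\in[0,\infty).
$$

We select heights by the method of Pólya peaks [20]. Put $a(z)=\log M(z)+\kappa z$, so that $\limsup a(z)/z=0$. For each integer $j$, choose $T\ge j$ such that $a(T)\ge-T/(4j)$ and $a<T/(4j)$ on $[1,T]$. Let $z_j$ maximize $a(z)-|z-T|/j$ over $z\ge1$. Comparison with $z=T$ shows that $z_j\ge T/2$. The triangle inequality gives

$$
a(z)\le a(z_j)+|z-z_j|/j\qquad(z\ge1).
$$

Choose $x_j$ with $|\nabla\Psi(x_j,z_j)|\ge M(z_j)/2$. The fields $\nabla\Psi(x+x_j,z+z_j)/M(z_j)$ are harmonic and curl free. For $z\ge1-z_j$ they are bounded by $e^{-\kappa z+|z|/j}$.

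Along a subsequence they converge locally uniformly to a harmonic, curl free field $E$ on $\mathbb R^3$, and $X-(x_j,z_j)$ converges to a Delone set $X'$. We have

$$
|E(x,z)|\le e^{-\kappa z},\qquad|E(0)|\ge\tfrac12,\qquad E=0\ \text{ on }X'.\tag{27}
$$

If $\kappa=0$, Liouville's theorem makes $E$ constant, which contradicts (27). So $\kappa>0$.

The bounded field $e^{\kappa z}E$ is annihilated by $\Delta-2\kappa\partial_z+\kappa^2$. The symbol of this operator does not vanish when $k_z\ne0$, so the Fourier transform of the field is supported in $\{k_z=0\}$. Being bounded, the field is independent of $z$. Since $E$ is curl free, we conclude that

$$
E(x,z)=e^{-\kappa z}\big(-\kappa^{-1}\nabla\varphi(x),\ \varphi(x)\big),\qquad\Delta\varphi+\kappa^2\varphi=0,\qquad\varphi\not\equiv0.
$$

**Step 3: columns.** The closed set $Z=\{x\in\mathbb R^2:\varphi=0,\ \nabla\varphi=0\}$ is locally finite. Indeed, at $x_0\in Z$ the leading Taylor term of $\varphi$ is a nonzero homogeneous harmonic polynomial in two variables, of some degree $k\ge2$. Its gradient has modulus $c|x-x_0|^{k-1}$ with $c>0$, so $x_0$ is isolated in $Z$.

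By (27), $X'\subset Z\times\mathbb R$. For each $j\ge1$, pick a point of $X'$ within $\Lambda$ of $(0,3\Lambda j)$. These points are distinct, and the sum of their inverse heights diverges. They lie on finitely many vertical lines, so the sum diverges along one line.

The lowest chosen point on that line has an invisible layer in $X'$. The function $F$ of this layer vanishes at the relative heights of all the other chosen points of the line. This contradicts the first inequality in (26). ∎

*Proof of Lemma 2.* Suppose that there is a counterexample $(X_n,p_n,Q_n)$ for every $n$. Use coordinates centered at $p_n$, with the vertical axis along $p_n/|p_n|$. A subsequence of the $X_n$ converges to a Delone set $X$. Since $|p_n|\to\infty$, radial unit vectors converge locally to the vertical one, and differences of radii converge to differences of heights.

Fix $y\in X$, and take $y_n\in X_n$ converging to it. Along a further subsequence, the weights in (22) converge to a layer $q$ through $y$.

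Let $y'\in X$ lie outside the plane of this layer, and take $y_n'\in X_n$ converging to it. For large $n$, both $y_n$ and $y_n'$ lie in $B(p_n,n)$, and their radii differ by more than $1/n$. So the sum in (22) has modulus less than $1/n$. By the tail bound it converges to $-\nabla\Psi(y')$, which therefore vanishes.

Every point of $X$ thus has an invisible layer, contradicting the Proposition. ∎

**Remark 2.** The essential use of $d=3$ is in Step 3. In more than two variables, a solution of the Helmholtz equation can vanish together with its gradient on a set that is not discrete. We do not know whether Result 2 holds for $d\ge4$.
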